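# Robust Discriminant Analysis with General Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fisher discriminant ratio satisfies a minimax theorem over every convex compact set of means and covariances, so a robust discriminant can be computed from least favorable data. We determine all continuous, scale invariant discrimination criteria with this property, for any number of classes. At each level, such a criterion compares one fixed contrast of the class means with a measure of spread that is convex in the standard deviations and concave in the variances. The Fisher ratio and the minimax probability machine are the two borderline cases. For every criterion of ratio form in this class, one convex problem gives the robust discriminant. Finally, we classify all two-class criteria by computational complexity. The robust problem has a polynomial-time approximation scheme if the criterion is nonincreasing in the variances, and otherwise has none unless P = NP.

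## 1 Introduction

Consider $c\ge 2$ classes in $\mathbb R^n$, with means $\mu_j$ and positive definite covariances $\Sigma_j$. Let $A$ be the matrix with columns $\mu_1-\mu_c,\ldots,\mu_{c-1}-\mu_c$, and call $\theta=(A,\Sigma_1,\ldots,\Sigma_c)$ the *data*. A discriminant $w\neq0$ produces the mean differences and variances

$$m=A^Tw\in\mathbb R^{c-1},\qquad s=(w^T\Sigma_1w,\ldots,w^T\Sigma_cw)\in\mathbb R^c_{++}.$$

We call $(m,s)$ the *moments* of $w$, and write $\sigma=\sqrt s$ for the standard deviations. (Square roots, squares, and inequalities of vectors are componentwise.)

A *criterion* is any continuous function $\Phi:\mathbb R^{c-1}\times\mathbb R^c_{++}\to\mathbb R$ that ignores the scale of $w$, *i.e.*,

$$\Phi(\tau m,\tau^2s)=\Phi(m,s),\qquad \tau\ne0.$$

We write $\Phi(w;\theta)$ for its value at the moments of $w$. Two examples with $c=2$ are the Fisher ratio and the criterion of the minimax probability machine [11],

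$$f=\frac{m^2}{s_1+s_2},\qquad g=\frac{|m|}{\sigma_1+\sigma_2}.$$

When the data are only known to lie in a convex compact set $\mathcal U$, the *robust discriminant problem* is

$$\begin{array}{ll}\text{maximize}& V(w)=\min_{\theta\in\mathcal U}\Phi(w;\theta)\\ \text{subject to}& w\neq0.\end{array}\tag{1}$$

Kim, Magnani, and Boyd [9] solved (1) for $\Phi=f$ by proving that

$$\max_{w\ne0}\min_{\theta\in\mathcal U}\Phi(w;\theta)=\min_{\theta\in\mathcal U}\max_{w\ne0}\Phi(w;\theta).\tag{2}$$

(For any criterion, these extrema are attained by continuity and compactness.) We say that $\Phi$ is a *minimax criterion* if (2) holds for every $n$ and every convex compact $\mathcal U$. Which criteria are minimax criteria?

Our main result, proved in §2, is a complete answer. For two classes, a criterion is minimax exactly when each nontrivial sublevel set has the form $|m|\le N(\sigma)$, where $N$ is *convex in the standard deviations and concave in the variances*. The criterion $g$ is on the boundary of the first condition, since its $N$ is linear in $\sigma$. The Fisher ratio is on the boundary of the second, since its $N^2$ is linear in $s$. In particular, $|m|/(\sigma_1^p+\sigma_2^p)^{1/p}$ is minimax if and only if $1\le p\le2$. With more classes there is one further condition: the criterion can depend on only one contrast of the means.

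In §3 we reduce (1) to a single convex problem for every minimax criterion of ratio form. This includes $g$, for which the existence of a convex formulation under general uncertainty was left open in [9]. In §4 we examine familiar criteria, and compute the largest possible gap in (2) for the family above. In §5 we show that, for two classes, approximability of (1) is decided by a weaker condition, monotonicity in the variances.

Earlier work gives sufficient conditions for particular criteria. The result for $f$ is related to robust matched filtering [17], and Kim and Boyd [8] extended it to discriminants with convex constraints. Robust forms of $g$ and of related error criteria appear in [7, 10, 11]. Takeda, Mitsugi, and Kanamori [15] derive both $f$ and $g$ from one robust model. With known data, the optimal discriminants for a wide range of criteria lie in a one-parameter family [1, 5]. The sufficiency half of our classification is a short convexity argument in the spirit of these papers. To our knowledge, the necessity half and the complexity classification are new.

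## 2 Minimax criteria

A *spread* is a function $N:\mathbb R^c_{++}\to\mathbb R_{++}$, positively homogeneous of degree one, such that

$$\sigma\mapsto N(\sigma)\ \text{is convex},\qquad s\mapsto N(\sqrt s)\ \text{is concave}.$$

A positive concave function on the open orthant is continuous and nondecreasing, so every spread is too. Spreads are the lattice seminorms with 2-concavity constant one [12, §1.d].

We call a criterion *monotone* if it is nonincreasing in each $s_j$. Since $\Phi(\tau m,s')=\Phi(m,s'/\tau^2)$, a monotone criterion satisfies, for any $m,s,s'$,

$$\Phi(\tau m,s')\ge\Phi(m,s)\quad\text{for all large }|\tau|.\tag{3}$$

The reverse inequality holds for small $|\tau|$. Letting $\tau\to0$ gives

$$\Phi(0,s')=\inf\Phi\quad\text{for all }s'.\tag{4}$$

We use the standard minimax theorem [14]: on a product of convex compact sets, max-min equals min-max for a continuous function that is concave in the maximizing variable and convex in the minimizing one.

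**Theorem 1.** *For a nonconstant criterion $\Phi$, the following are equivalent.*

*(a) $\Phi$ is a minimax criterion.*

*(b) Equality (2) holds for $n\le3$ and every convex compact $\mathcal U$ on which $A\ne0$.*

*(c) There is a nonzero $u\in\mathbb R^{c-1}$ such that, for each $\gamma$ with $\inf\Phi<\gamma<\sup\Phi$, some spread $N_\gamma$ satisfies*

$$\Phi(m,s)\le\gamma\iff|u^Tm|\le N_\gamma(\sqrt s).\tag{5}$$

*Every such criterion is monotone.*

*Proof.* Clearly (a) implies (b). Assume (c), and suppose some $\gamma$ lies strictly between the two sides of (2). Define

$$L(w,\theta)=w^TAu-N_\gamma\big((w^T\Sigma_1w)^{1/2},\ldots,(w^T\Sigma_cw)^{1/2}\big),\qquad L(0,\theta)=0.$$

This function is continuous. It is concave in $w$ because $N_\gamma$ is sublinear and nondecreasing, and convex in $\theta$ because $N_\gamma(\sqrt s)$ is concave. For each $\theta\in\mathcal U$ some $w$ has $\Phi(w;\theta)>\gamma$. After a change of sign and scale, this gives $\max_{\|w\|\le1}L(w,\theta)>0$. The minimax theorem now yields one $w$ with $L(w,\theta)>0$ throughout $\mathcal U$. Then $V(w)>\gamma$, a contradiction. So (c) implies (a).

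It remains to derive (c) from (b). We use five uncertainty sets, each of which forces one property of $\Phi$.

*Step 1: shrinking the mean differences cannot help.* We claim that

$$\Phi(\tau m,s)\le\Phi(m,s),\qquad|\tau|\le1.\tag{6}$$

We may assume $m\ne0$. Take $n=2$ and

$$A^Tw=(w_1+yw_2)m,\qquad\Sigma_j=s_jI,\qquad|y|\le1.$$

A unit vector with $w_1\ge0$ has $w_1\le1\le w_1+|w_2|$, so some $y$ gives it the moments $(m,s)$. On the other hand, for each $y$ some unit vector has the moments $(\tau m,s)$. Thus (2) implies (6).

*Step 2: $\Phi$ is monotone.* Let $\mathcal X$ be the set of positive semidefinite $2\times2$ matrices with trace one. Every vector in $\mathbb R^2$ is annihilated by some $X\in\mathcal X$, and every $X\in\mathcal X$ has an eigenvalue of at least $1/2$.

Fix $m\neq0$, $s,d\in\mathbb R^c_{++}$, and $R>0$. Take $n=3$, write $w=(w_0,z)\in\mathbb R\times\mathbb R^2$, and let

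$$A^Tw=w_0m,\qquad\Sigma_j=s_jI+Rd_j\,\mathbf{diag}(0,X),\qquad X\in\mathcal X.$$

For a unit vector $w$, choosing $Xz=0$ gives the moments $(w_0m,s)$. By (6), the left side of (2) is at most $\Phi(m,s)$. For a given $X$, choose $z$ with $Rz^TXz=1$ and $\|z\|^2\le2/R$. Then $(1,z)$ has the moments $(m,(1+\|z\|^2)s+d)$. Hence

$$\min_{1\le\kappa\le1+2/R}\Phi(m,\kappa s+d)\le\Phi(m,s).$$

Letting $R\to\infty$ gives $\Phi(m,s+d)\le\Phi(m,s)$. By continuity $\Phi$ is monotone, so (3) and (4) hold.

Now fix $\gamma$ with $\inf\Phi<\gamma<\sup\Phi$, and let $D=\{(m,s)\mid\Phi(m,s)\le\gamma\}$. We say that $w$ *fails* at $\theta$ if its moments are in $D$, and *succeeds* otherwise. By (b), there is no convex compact $\mathcal U$ with $n\le3$ such that

$$\text{each }w\text{ fails at some }\theta\in\mathcal U,\quad\text{and at each }\theta\in\mathcal U\text{ some }w\text{ succeeds}.\tag{7}$$

(The second condition ensures $A\ne0$, by (4).)

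*Step 3: $D$ is convex.* Suppose it is not. By continuity, there is a segment $(m^t,s^t)$, affine in $t\in[0,1]$, whose endpoints are its only points in $D$. By (3), some $b$ satisfies $(b,s^0)\notin D$ and $(b,s^1)\notin D$. Let

$$Y_0=\{1\}\times[-1,1],\qquad Y_1=[-1,1]\times\{1\}.$$

Take $n=3$ and $w=(w_0,z)$, and define the data by

$$A^Tw=w_0m^t+(y^Tz)b,\qquad\Sigma_j=s_j^tI,$$

where $(t,y)$ ranges over the convex hull of $\{0\}\times Y_0$ and $\{1\}\times Y_1$. The data are affine in $(t,y)$, so they form a convex compact set.

Every line through the origin of $\mathbb R^2$ meets $Y_0\cup Y_1$. For a unit vector $w$ we can therefore choose $t\in\{0,1\}$ and $y\in Y_t$ with $y^Tz=0$. The moments are then $(w_0m^t,s^t)$, so $w$ fails by (6). However, $(1,0,0)$ succeeds when $0<t<1$, $(0,1,0)$ succeeds when $t=0$, and $(0,0,1)$ succeeds when $t=1$. This is (7), a contradiction.

*Step 4: only one contrast matters.* Each slice $D_s=\{m\mid(m,s)\in D\}$ is closed, convex, and symmetric. It contains a neighborhood of zero by (4). By (3) and scale invariance, the set

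$$Z_\gamma=\{m\mid(m,s')\in D\text{ for all }s'\}$$

equals $\{m\mid\mathbb Rm\subseteq D_s\}$ for every $s$. So $Z_\gamma$ is a subspace, and it is proper because $\gamma<\sup\Phi$.

Suppose its codimension is at least two. Fix $s$, and choose an injective linear map $B:\mathbb R^2\to\mathbb R^{c-1}$ whose range meets $Z_\gamma$ only at zero. The closed symmetric convex set $\{v\mid Bv\in D_s\}$ contains no line, so it is bounded. Scale $B$ so that this set lies in $\{v\mid\|v\|<1/2\}$. Take $n=2$ and

$$A^Tw=BXw,\qquad\Sigma_j=s_jI,\qquad X\in\mathcal X.$$

Each $w$ fails when $Xw=0$, while a leading unit eigenvector of $X$ succeeds at $X$. This is again (7).

Thus $Z_\gamma$ is a hyperplane. The subspaces $Z_\gamma$ are nested as $\gamma$ varies, so they all equal one hyperplane $u^\perp$. Each $D_s$ is then a slab $|u^Tm|\le N(\sqrt s)$ with $0<N<\infty$. Scale invariance makes $N$ homogeneous, and Step 3 makes $N(\sqrt s)$ concave. In particular, $N$ is continuous.

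*Step 5: $N$ is convex.* Otherwise there are $\sigma,\sigma'$, and $\beta$ with

$$N(\sigma)+N(\sigma')<\beta<N(\sigma+\sigma').$$

Take $n=2$ and fix $\Sigma_j=v_jv_j^T+\delta I$, where $v_j=(\sigma_j,\sigma_j')$. Let $\nu(w)$ be the value of $N$ at the standard deviations of $w$. For small $\delta>0$,

$$\nu(e_1)+\nu(e_2)<\beta<\nu(e_1+e_2).$$

Choose $x_0>0$ so that $\nu(1+x,1-x)>\beta$ for $|x|\le x_0$. Choose $b$ with $u^Tb=1$, and let

$$A=ab^T,\qquad a=(\beta/2+y,\ \beta/2-y),\qquad|y|\le\beta/(2x_0).$$

Then $w$ succeeds exactly when $|w^Ta|>\nu(w)$. Since $a_1+a_2=\beta$, at least one of $e_1,e_2$ succeeds at each $y$.

A discriminant with $w_1+w_2=0$ fails at $y=0$. Any other can be scaled to $w=(1+x,1-x)$, for which $w^Ta=\beta+2xy$. It fails at $y=0$ if $|x|\le x_0$, and at $y=-\beta/(2x)$ otherwise. We have obtained (7) once more. So $N$ is a spread, and (c) holds. $\square$

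## 3 Minimax criteria of ratio form

In this section we solve (1) for criteria of the form

$$\Phi(m,s)=\frac{|u^Tm|}{N(\sqrt s)},\tag{8}$$

where $N$ is a spread. The function $N(\sqrt s)^2$ is positive, quasiconcave, and homogeneous of degree one, so it is concave. Taking subgradients of $N$ and supergradients of $N(\sqrt s)^2$ gives

$$N(\sigma)=\max_{y\in Y}y^T\sigma=\inf_{\lambda\in\Lambda}(\lambda^T\sigma^2)^{1/2},\tag{9}$$

where

$$Y=\{y\ge0\mid y^T\sigma\le N(\sigma)\ \forall\sigma\},\qquad\Lambda=\{\lambda>0\mid\lambda^T\sigma^2\ge N(\sigma)^2\ \forall\sigma\}.$$

(Quadratic representations of this kind are familiar in sparse estimation [2].) Thus (8) is both a lower envelope of weighted versions of $g$ and an upper envelope of weighted versions of $\sqrt f$.

For $t\in\mathbb R^c_+$, define

$$\psi(t)=\sup_{\lambda\in\Lambda}\sum_jt_j/\lambda_j.$$

This function is convex and nondecreasing, and may take the value $+\infty$. By (9) and the Cauchy–Schwarz inequality,

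$$\psi(y^2)^{1/2}=\sup_{\sigma>0}\frac{y^T\sigma}{N(\sigma)},\qquad y\ge0.\tag{10}$$

Since $a^T\Sigma^{-1}a$ is jointly convex in $(a,\Sigma)$ [3, §3.1.7], the problem

$$\begin{array}{ll}\text{minimize}&\psi(a_1^T\Sigma_1^{-1}a_1,\ldots,a_c^T\Sigma_c^{-1}a_c)\\\text{subject to}&a_1+\cdots+a_c=Au,\quad\theta\in\mathcal U,\end{array}\tag{11}$$

with variables $\theta$ and $a_1,\ldots,a_c\in\mathbb R^n$, is convex.

**Proposition 1.** *Suppose $Au\ne0$ on $\mathcal U$. Then (11) has a solution, and its optimal value is the square of that of (1). For any solution $(\theta^\star,a_1^\star,\ldots,a_c^\star)$, the discriminant*

$$w^\star=\sum_j(\Sigma_j^\star)^{-1}a_j^\star$$

*is the unique solution of (1) up to scale, and $(w^\star,\theta^\star)$ is a saddle point.*

*Proof.* Fix $\theta$, and let $v(\theta)=\max_w\Phi(w;\theta)$. For feasible $a_j$, put $y_j=(a_j^T\Sigma_j^{-1}a_j)^{1/2}$. Every $w\neq0$ satisfies

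$$w^TAu=\sum_jw^Ta_j\le\sum_jy_j\sigma_j\le\psi(y^2)^{1/2}N(\sigma).\tag{12}$$

So the objective of (11) is at least $v(\theta)^2$.

To attain this bound, consider the seminorm

$$p(w_1,\ldots,w_c)=\max_{\bar y\in Y}\sum_j\bar y_j(w_j^T\Sigma_jw_j)^{1/2}.$$

On the diagonal, the functional $(w,\ldots,w)\mapsto w^TAu$ is bounded by $v(\theta)p$. By the Hahn–Banach theorem it extends to a functional $\sum_ja_j^Tw_j$ with the same bound, and then $\sum_ja_j=Au$. Given $\sigma>0$, choose $w_j$ with $w_j^T\Sigma_jw_j=\sigma_j^2$ and $a_j^Tw_j=y_j\sigma_j$. This gives $y^T\sigma\le v(\theta)N(\sigma)$, so $\psi(y^2)\le v(\theta)^2$ by (10).

Hence (11) attains the value $\min_\theta v(\theta)^2$. Let $w$ solve (1), with its sign chosen so that $w^TA^\star u\ge0$. By Theorem 1, $(w,\theta^\star)$ is a saddle point, so (12) is tight at the solution of (11). Equality in the Cauchy–Schwarz inequality gives $a_j^\star=t_j\Sigma_j^\star w$ with $t_j\ge0$. The $t_j$ are not all zero, because $A^\star u\ne0$. Thus $w^\star$ is a positive multiple of $w$. $\square$

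For $\sqrt f$ we have $\psi(t)=t_1+t_2$, and eliminating $a_1,a_2$ recovers the method of [9]. For $g$ we have $\psi(t)=\max(t_1,t_2)$. Writing $a_1=\mu_1-z$ and $a_2=z-\mu_2$, we obtain

$$\begin{array}{ll}\text{minimize}&t\\\text{subject to}&\begin{bmatrix}\Sigma_j&\mu_j-z\\(\mu_j-z)^T&t\end{bmatrix}\succeq0,\quad j=1,2,\qquad\theta\in\mathcal U.\end{array}$$

This is the touching-ellipsoids problem of [11], with the data allowed to vary over an arbitrary convex compact set.

## 4 Examples

**Power criteria.** Let $\Phi_p=|m|/N_p(\sigma)$, where $N_p(\sigma)=(\sigma_1^p+\sigma_2^p)^{1/p}$ and $0<p\le\infty$. The function $N_p$ is a spread exactly when $1\le p\le2$. Let $\Gamma_p$ be the supremum of the ratio of the right side of (2) to the left, over all convex compact $\mathcal U$ on which $a=\mu_1-\mu_2\ne0$. Then

$$\Gamma_p=\begin{cases}2^{1/p-1},&p<1,\\1,&1\le p\le2,\\2^{1/2-1/p},&p>2.\end{cases}$$

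The upper bounds follow from Theorem 1 for $p=1,2$, since $N_1\le N_p\le2^{1/p-1}N_1$ for $p<1$, and $N_p\le N_2\le2^{1/2-1/p}N_p$ for $p>2$. For the lower bounds we let $\delta\to0$ in two planar models.

For $p<1$, take

$$\Sigma_1=\mathbf{diag}(1,\delta),\quad\Sigma_2=\mathbf{diag}(\delta,1),\quad a=(1+y,1-y),\quad|y|\le1/\delta.$$

For each $y$, a coordinate vector achieves at least $1-o(1)$. A discriminant with $V(w)>0$ must be proportional to $(1+x,1-x)$ with $|x|<\delta$. At $y=0$ it achieves $2^{1-1/p}+o(1)$.

For $p>2$, take

$$\Sigma_1=(1+y+\delta)I,\quad\Sigma_2=(1-y+\delta)I,\quad a=(1,y/\delta),\quad|y|\le1.$$

The right side of (2) tends to $2^{-1/p}$, since the minimizing $y$ tends to zero. For a unit vector $w$, either $w^Ta$ vanishes for some $y$, or $|w^Ta|\le1$ at one of $y=\pm1$. So the left side is at most $2^{-1/2}$.

**Error probabilities.** For Gaussian classes, fix the threshold $\alpha>0$ standard deviations from the first mean. The accuracy on the second class, when it exceeds $1/2$, is an increasing function of $(|m|-\alpha\sigma_1)_+/\sigma_2$. This is a minimax criterion, with $N_\gamma=\alpha\sigma_1+\gamma\sigma_2$.

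The total error behaves differently. Let

$$E(m,s)=\min_{0\le b\le|m|}\big(Q(b/\sigma_1)+Q((|m|-b)/\sigma_2)\big),$$

where $Q$ is the Gaussian tail, or the distribution-free bound $1/(1+x^2)$ used in [7]. The criterion $-E$ is monotone. Take $m=1$ and $\delta\to0$. At $\sigma=(1,\delta)$ and $\sigma=(\delta,1)$ we have $E\le Q(1)+o(1)$. At their midpoint, $E$ tends to $\min_{0\le x\le2}(Q(x)+Q(2-x))>Q(1)$. So some set $\{\sigma\mid -E>\gamma\}$ is not convex, and $-E$ is not minimax.

**Divergences.** The Bhattacharyya and Kullback–Leibler divergences between the projected Gaussians are not constant when $m=0$. By (4) they are not monotone, and hence not minimax.

**Three or more classes.** For $c\ge3$, no nonconstant criterion that is invariant under relabeling of the classes is minimax. To see this, write $Au=\sum_jv_j\mu_j$, where $v\ne0$ and $\sum_jv_j=0$. By (5), every permutation of coordinates would have to map $v$ to $\pm v$. Swapping two unequal entries must give $-v$, so all other entries vanish. Swapping a nonzero entry with a zero one then gives neither $v$ nor $-v$.

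## 5 Robust discriminant analysis without a minimax theorem

We now ask when (1) can be solved approximately, whether or not (2) holds. We take $c=2$ and write $a=\mu_1-\mu_2$. The set $\mathcal U$ is the convex hull of given rational data $(a^i,\Sigma_1^i,\Sigma_2^i)$, with total encoding length $\ell$.

A general criterion has no natural scale, so we measure accuracy by enlarging the uncertainty set. Let $V_\epsilon(w)$ be the worst-case value of $w$ when both covariances may also be multiplied by a common factor in $[1,1+\epsilon]$. We call $\hat w$ *$\epsilon$-optimal* if

$$V(\hat w)\ge\max_{w\ne0}V_\epsilon(w).$$

We need one hardness result. For rational $y_1,\ldots,y_M\in\mathbb R^k$, let

$$h(z)=\max_i|y_i^Tz|,\qquad\omega=\min_{\|z\|=1}h(z).$$

Unless P = NP, the width of a finite point set, in variable dimension, cannot be approximated in polynomial time within any constant factor [4, 16]. Taking the $y_i$ to be the pairwise differences of the points shows that the same holds for $\omega$.

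**Theorem 2.** *(a) Given $\mathcal U$ and $0<\epsilon\le1$, one can compute in time $2^{O(1/\epsilon)}\mathrm{poly}(\ell)$ a list of discriminants that contains an $\epsilon$-optimal discriminant for every monotone criterion.*

*(b) Suppose $\Phi$ is not monotone and* P $\ne$ NP. *Then there is an $\epsilon>0$ for which no polynomial-time algorithm always returns a list containing a discriminant with $V(\hat w)\ge\max_wV_\epsilon(w)-\epsilon$.*

The list in (a) does not depend on the criterion. To select from it, one evaluates $V$ at each member, which is a minimization of $\Phi$ over a polytope in $\mathbb R^3$, whatever the value of $n$. The construction uses grid rounding, as in the approximation of Pareto sets [13], but here the objects rounded are planar convex sets.

*Proof of (a).* Call $w$ *positive* if $w^Ta>0$ on $\mathcal U$. If neither $w$ nor $-w$ is positive, then $V_\epsilon(w)=\inf\Phi$ by (4). So if no positive $w$ exists, any discriminant will do. Otherwise, linear programming gives $w^0$ with $(w^0)^Ta^i\ge1$ for all $i$, and we put $w^0$ on the list.

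For positive $w$, define the compact set

$$K_w=\{p\in\mathbb R^2_+\mid p\le s/m^2\text{ for the moments }(m,s)\text{ of }w\text{ at some }\theta\in\mathcal U\}.$$

This set is convex. Indeed, if $p=s/m^2$ and $p'=s'/m'^2$, then

$$\frac{(1-t)s+ts'}{((1-t)m+tm')^2}\ge\frac{(1-t)m^2p+tm'^2p'}{(1-t)m^2+tm'^2},$$

and the right side traces the segment from $p$ to $p'$ as $t$ runs over $[0,1]$. For monotone $\Phi$, the values $V(w)$ and $V_\epsilon(w)$ are the minima of $\Phi(1,p)$ over the positive points of $K_w$ and $(1+\epsilon)K_w$, respectively. It therefore suffices to list, for every positive $w$, a positive $\hat w$ with

$$K_{\hat w}\subseteq(1+\epsilon)K_w.\tag{13}$$

*Rounding.* Compute $B=2^{\mathrm{poly}(\ell)}$ such that $K_{w^0}\subseteq[0,B]^2$ and, on $\mathcal U$, $\|a\|^2\le B$ and all covariance eigenvalues lie in $[1/B,B]$. The coordinates of any $s/m^2$ are then at least $B^{-2}$, and their ratio is at most $B^2$. If some coordinate exceeds $B^3$, then $[0,B]^2\subseteq K_w$, and $w^0$ satisfies (13).

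Otherwise, let $x_j$ be the power of two with $x_j/2<\max_{p\in K_w}p_j\le x_j$. There are $\mathrm{poly}(\ell)$ possible vectors $x$, and $x/4\in K_w$ by convexity. Put $J=\lceil12/\epsilon\rceil$ and $\eta=4/J$, and consider the grid

$$\{(i_1x_1/J,\ i_2x_2/J)\mid i_1,i_2=0,\ldots,J\}.$$

Round every point of $K_w$ up to the grid, add all grid points below these, and let $P$ be the convex hull. Rounding adds at most $x/J=\eta x/4$, so

$$K_w\subseteq P\subseteq(1+\eta)K_w.$$

The grid has $\binom{2J+2}{J+1}\le4^{J+1}$ downward closed subsets, so we can enumerate all candidates $P$. Each has nonempty interior and is described by $p\ge0$ and $O(J)$ inequalities $\lambda^Tp\le1$, with $\lambda\ge0$ and $\lambda\neq0$.

*One convex problem per polygon.* For each $P$, consider the convex inequalities

$$\frac{\hat w^T(\lambda_1\Sigma^i_1+\lambda_2\Sigma^i_2)\hat w}{(1+\eta)r_\lambda}+r_\lambda\le2\hat w^Ta^i\qquad\text{for all }i,\lambda,\tag{14}$$

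with variables $\hat w$ and $r_\lambda>0$. They are affine in the data, so they extend from the given points to $\mathcal U$. Any solution $\hat w$ is positive, and the arithmetic-geometric mean inequality gives $\lambda^Ts\le(1+\eta)m^2$ for its moments. Thus $K_{\hat w}\subseteq(1+\eta)P$. For the polygon obtained from $w$, this implies (13), since $(1+\eta)^2\le1+\epsilon$.

It remains to find a solution when $K_w\subseteq P$. Normalize $\|w\|=1$ and fix $\lambda$. For each $\theta$, the function $\lambda^Ts/r+r-2m$ is nonpositive at $r=(\lambda^Ts)^{1/2}$. These values of $r$ fill a compact interval, and the function is convex in $r$ and affine in $\theta$. By the minimax theorem, one $r_\lambda$ in that interval works for every $\theta$. So (14) holds even with $\eta=0$.

All $r_\lambda$ and $\lambda^Ts$ here lie between $2^{-\mathrm{poly}(\ell,J)}$ and $2^{\mathrm{poly}(\ell,J)}$. With $\eta=4/J$, the inequalities therefore have slack at least $2^{-\mathrm{poly}(\ell,J)}$, and they hold on a ball of radius $2^{-\mathrm{poly}(\ell,J)}$ within distance $2^{\mathrm{poly}(\ell,J)}$ of the origin. Their gradients give a rational separation oracle, so the ellipsoid method [6, §3.2] finds a solution in $\mathrm{poly}(\ell,J)$ time. We run it for this long on each $P$, and list the solutions found. $\square$

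*Proof of (b).* We will choose constants $\epsilon>0$ and $\delta\in(0,1)$ so that, whenever $\omega\le\delta$, such an algorithm finds a vector $z$ with

$$h(z)<\|z\|/\delta.\tag{15}$$

This is enough. Linear algebra detects $\omega=0$, and otherwise $|\log\omega|$ is polynomially bounded. Trying polynomially many rescalings of the $y_i$ by powers of two then approximates $\omega$ within the factor $2/\delta^2$.

Write $w=(w_0,z)\in\mathbb R\times\mathbb R^k$. There are two cases, corresponding to Steps 1 and 2 in §2.

*Case 1: (6) is false.* By continuity, $\Phi(\tau m,s)>\Phi(m,s)$ for some $0\le\tau<1$ and rational $m\ne0$ and $s$. Take

$$a=m(1,y),\qquad\Sigma_j=s_jI,\qquad y\in\mathbf{conv}\{\pm y_i\}.$$

If $\omega\le\delta$, there is a unit vector with $w_0=\tau$ and $h(z)\le\delta$. Its moments are $((\tau+\xi)m,s)$ with $|\xi|\le\delta$. So $\max V_\epsilon-\epsilon>\Phi(m,s)$ for small constants $\delta,\epsilon$.

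Conversely, a unit vector with $w_0\ge0$ and $h(z)\ge\|z\|$ satisfies $w_0\le1\le w_0+h(z)$. It has the moments $(m,s)$ for some $y$, so $V(w)\le\Phi(m,s)$. The list must therefore contain a discriminant satisfying (15).

*Case 2: (6) is true.* Since $\Phi$ is continuous and not monotone, there are rational $m\ne0$ and $s,d>0$, and a level $\gamma$, with

$$\Phi(m,s)<\gamma<\Phi(m,s+d).$$

Take $a^i=(m,0)$ and $\Sigma_j^i=\mathbf{diag}(s_j,\ d_jI+s_jy_iy_i^T)$. At the $i$th point, the moments are

$$\big(w_0m,\ (w_0^2+(y_i^Tz)^2)s+\|z\|^2d\big).$$

If $\omega\le\delta$, take $w_0=1$ and a unit vector $z$ with $h(z)\le\delta$. Throughout $\mathcal U$ the moments are $(m,(1+\xi)s+d)$ with $0\le\xi\le\delta^2$. So $\max V_\epsilon-\epsilon>\gamma$ for small constants $\delta,\epsilon$.

Conversely, suppose $w\neq0$ violates (15). Scale it so that $w_0^2+h(z)^2=1$. Then $\|z\|\le\delta$, and at an index attaining $h(z)$ the moments are $(w_0m,s+\|z\|^2d)$. By (6),

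$$V(w)\le\max_{0\le\xi\le\delta^2}\Phi(m,s+\xi d)<\gamma$$

for small $\delta$. Again the list must contain a discriminant satisfying (15). $\square$

Two-class criteria thus fall into three groups. Those of Theorem 1, including $f$ and $g$, always have a saddle point. The other monotone criteria, including the total error, can lack one but still have an approximation scheme. All remaining criteria, including the Bhattacharyya and Kullback–Leibler divergences, have no approximation scheme unless P = NP.
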